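\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\SB}{S_{\mathrm{B}}}
\newcommand{\SP}{S_{\mathrm{P}}}

\begin{document}

\title{\bf A Short Proof of Chen's Guarantees for Estimating Binomial and
Poisson Parameters via Multistage Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a half-page, self-contained proof of Chen's theorem that a multistage
scheme based on exact binomial tails estimates a proportion with prescribed
absolute error and confidence. One inequality for a logarithmic derivative
yields both termination and coverage. The same method proves the companion
theorems on relative error, mixed error and Poisson means, five of which need
small corrections to their statements.
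\end{abstract}

\section{Introduction}

Proportions and rates of rare events are usually estimated from binomial and
Poisson counts. How many observations a given precision requires depends on the
unknown parameter, so it is natural to sample in stages and let the data decide
when to stop. Chen \cite{Chen} designed such schemes from exact tail
probabilities. His main result, Theorem~1 below, says that the scheme for
absolute error stops by its last stage and has the prescribed confidence at
every value of the binomial parameter.

The proof in \cite{Chen} passes through eight lemmas. It rests on three
analytic facts, none of which is proved there: the Chernoff--Hoeffding bound in
its relative entropy form \cite{Hoeffding}, Pinsker's quadratic lower bound for
that entropy, and the monotonicity of binomial tails in the parameter. Later
work streamlines parts of this route. The inclusion principle
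\cite{Framework,ChenChen} reduces coverage to the validity of the confidence
limits at each stage, and the likelihood ratio method \cite{LR} gives the
entropy bound without moment generating functions (see also
\cite[Section~3.4]{Mulzer}). The shortest proof we can assemble from these
sources still needs all three facts. We replace them by the single observation
that, for $j\ge nz$ and $0<t<z\le1$,
\begin{equation}\label{key}
\frac{d}{dt}\ln\bigl[t^j(1-t)^{n-j}\bigr]=\frac{j-nt}{t(1-t)}\ge 4n(z-t).
\end{equation}
Our proof of Theorem~1 uses no entropy, no generating function, no
optimization and no quoted result. Retaining the denominator in \eqref{key},
instead of bounding it by $\frac14$, gives the other six theorems of
\cite{Chen} without the five lemmas imported there from \cite{Framework}.

Several ingredients are not ours. The union bound over stages is as in
\cite{Chen}, and the choice of an extreme count is the classical argument for
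the limits of Clopper and Pearson \cite{CP}. The tail bounds that arise along
the way are those of Chernoff \cite{Chernoff}, Okamoto \cite{Okamoto} and
Hoeffding \cite{Hoeffding}. Differentiating in the parameter is an
infinitesimal form of the likelihood ratio method. It also resembles the
exponential steepness inequality of Grimmett and Piza in percolation theory; see
\cite[Section~2.5]{Grimmett}. The integral in Appendix~B is the standard formula
for relative entropy in terms of a variance function
\cite[Lemma~1]{Harremoes}. Our contribution is the shorter derivation.

Section~2 states the binomial results and Section~3 the Poisson results,
numbered as in \cite{Chen}. Theorems~1 and~2 are unchanged, and each correction
to the others is explained where it is made. Section~4 concludes. The proofs are
in the appendices, and Appendix~A alone contains the whole proof of the main
theorem.

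We write $\Pr\{\,\cdot\mid\theta\}$ for probability when $X_1,X_2,\dots$ are
i.i.d.\ with parameter $\theta$, and put $Y_n=X_1+\dots+X_n$. Stage $\ell$ has
sample size $n_\ell$, count $K_\ell=Y_{n_\ell}$ and estimate $K_\ell/n_\ell$.
These are defined from the infinite sequence, whether or not sampling has
stopped earlier. The estimate at the stage where sampling stops is denoted by
$\widehat p$ or $\widehat\lambda$. We always assume $0<\delta<1$, $\zeta>0$ and
$\rho>0$.

\section{Estimation of Binomial Parameter}

In this section the $X_i$ are Bernoulli variables with mean $p\in(0,1)$.
Following \cite{Chen}, put
\[
\SB(k,l,n,t)=\sum_{j=k}^{l}\binom nj t^j(1-t)^{n-j}\qquad(0<t<1),
\]
and $\SB(k,l,n,t)=0$ for all other real $t$.

\subsection{Control of Absolute Error}

The main theorem is the following.

\begin{theorem}
Let $0<\eps<\frac12$ and
$\tau=\bigl\lceil\ln\bigl(\frac1{2\eps^2}\ln\frac1{1-\eps}\bigr)/\ln(1+\rho)\bigr\rceil$,
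and assume $\zeta\le\frac1{2(\tau+1)}$. Let $n_1<\dots<n_s$ be the distinct
values of
\[
\left\lceil\Biggl(\frac{2\eps^2}{\ln\frac1{1-\eps}}\Biggr)^{1-i/\tau}
\frac{\ln\frac1{\zeta\delta}}{2\eps^2}\right\rceil,\qquad i=0,1,\dots,\tau.
\]
Stop at the first stage $\ell$ at which
\begin{equation}\label{rule}
\SB\Bigl(K_\ell,n_\ell,n_\ell,\frac{K_\ell}{n_\ell}-\eps\Bigr)\le\zeta\delta
\quad\text{and}\quad
\SB\Bigl(0,K_\ell,n_\ell,\frac{K_\ell}{n_\ell}+\eps\Bigr)\le\zeta\delta.
\end{equation}
Then sampling stops by stage $s$, and
$\Pr\{|\widehat p-p|<\eps\mid p\}\ge1-\delta$ for every $p\in(0,1)$.
\end{theorem}

The geometric spacing of the stages plays no part in the proof. Any $s$ fixed
sample sizes with $e^{-2n_s\eps^2}\le\zeta\delta$ give termination and an error
probability of at most $2s\zeta\delta$.

\subsection{Control of Relative Error}

The remaining stopping rules have a common form. Given an absolute margin
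$a\ge0$ and a relative margin $0\le r<1$, not both zero, put
\[
L(z)=\min\Bigl\{z-a,\frac z{1+r}\Bigr\},\qquad
U(z)=\max\Bigl\{z+a,\frac z{1-r}\Bigr\}.
\]
A stage with sample size $n$ and count $k$ \emph{passes the $(a,r)$ test at
level $\alpha$} if
\begin{equation}\label{test}
\SB\bigl(k,n,n,L(k/n)\bigr)\le\alpha\quad\text{and}\quad
\SB\bigl(0,k,n,U(k/n)\bigr)\le\alpha.
\end{equation}
When $a=0$ we also require $k>0$. Thus \eqref{rule} is the $(\eps,0)$ test. The
first scheme for relative error uses inverse sampling, where $k>0$ is automatic.

\begin{theorem}
Let $0<\eps<1$, $\nu=\frac{\eps}{(1+\eps)\ln(1+\eps)-\eps}$ and
$\tau=\bigl\lceil\frac{\ln(1+\nu)}{\ln(1+\rho)}\bigr\rceil$, and assume
$\zeta\le\frac1{2(\tau+1)}$. Let $\gamma_1<\dots<\gamma_s$ be the distinct
values of
\[
\left\lceil(1+\nu)^{i/\tau}\frac{\ln\frac1{\zeta\delta}}{\ln(1+\eps)}\right\rceil,
\qquad i=0,1,\dots,\tau,
\]
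and let $n_\ell=\min\{n:Y_n=\gamma_\ell\}$. Stop at the first stage that passes
the $(0,\eps)$ test at level $\zeta\delta$. Then, for every $p\in(0,1)$,
sampling stops by stage $s$ almost surely and
$\Pr\{|\widehat p-p|<\eps p\mid p\}\ge1-\delta$.
\end{theorem}

Fixed sample sizes can be used instead if the number of stages is unlimited.
Choose a positive integer $\tau$ with $2(\tau+1)\zeta\le1$ and fixed sample
sizes with $n_\ell/\ell\to\infty$. The \emph{open-ended $(a,r)$ scheme} stops at
the first stage $\ell$ that passes the $(a,r)$ test at level
$\zeta\delta\min\{1,2^{\tau-\ell}\}$.

\begin{theorem}
For $0<\eps<1$ and every $p\in(0,1)$, the open-ended $(0,\eps)$ scheme stops
almost surely, and $\Pr\{|\widehat p-p|<\eps p\mid p\}\ge1-\delta$.
\end{theorem}

This statement contains two corrections. First, \cite{Chen} omits the
requirement $k>0$. Without it, $K_1=0$ would stop the scheme with
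$\widehat p=0$, an event whose probability tends to $1$ as $p\to0$. Second,
\cite{Chen} assumes only $\inf_\ell n_{\ell+1}/n_\ell>0$. This allows constant
sample sizes, for which a sample failing the first stage never stops. Our growth
condition holds whenever that infimum exceeds $1$.

\subsection{Control of Absolute and Relative Errors}

If meeting either margin is acceptable, finitely many fixed sample sizes
suffice.

\begin{theorem}
Let $0<\eps_a<\frac{35}{94}$ and $\frac{70\eps_a}{35-24\eps_a}<\eps_r<1$. Put
\[
\nu=\frac{\eps_a+\eps_r\eps_a-\eps_r}{\eps_r\ln(1+\eps_r)}
\ln\Bigl(1+\frac{\eps_r^2}{\eps_r-\eps_a-\eps_r\eps_a}\Bigr),\qquad
\tau=\Bigl\lfloor\frac{\ln(1+\nu)}{\ln(1+\rho)}\Bigr\rfloor,
\]
and assume $\zeta\le\frac1{2(1-\tau)}$. Let $n_1<\dots<n_s$ be the distinct
values of
\[
\left\lceil(1+\nu)^{-i/\tau}\frac{\ln\frac1{\zeta\delta}}{\ln(1+\eps_r)}\right\rceil,
\qquad i=\tau,\tau+1,\dots,0.
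\]
Stop at the first stage that passes the $(\eps_a,\eps_r)$ test at level
$\zeta\delta$. Then sampling stops by stage $s$, and
$\Pr\{|\widehat p-p|<\max(\eps_a,\eps_rp)\mid p\}\ge1-\delta$ for every
$p\in(0,1)$.
\end{theorem}

The exponent is printed as $i/\tau$ in \cite{Chen}. Since $-1<\nu<0$, its sign
must be reversed. For example, take $\eps_a=0.1$ and $\eps_r=0.5$, and write
$A=\ln\frac1{\zeta\delta}>1$. Every printed sample size satisfies
$n\le\lceil A/\ln1.5\rceil<4A$. A sample of zeros then fails every stage,
because $0.9^n>0.9^{4A}>e^{-A}=\zeta\delta$.

\section{Estimation of Poisson Parameter}

Now let the $X_i$ be Poisson variables with mean $\lambda>0$. Put
\[
\SP(k,l,n,t)=\sum_{j=k}^{l}\frac{(nt)^je^{-nt}}{j!}\qquad(t>0),
\]
and $\SP(k,l,n,t)=0$ for $t\le0$. Tests and open-ended schemes are defined as
before, with \eqref{test} replaced by
\[
\SP\bigl(k,\infty,n,L(k/n)\bigr)\le\alpha\quad\text{and}\quad
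\SP\bigl(0,k,n,U(k/n)\bigr)\le\alpha.
\]
The statements in \cite{Chen} give the first condition as
$\SP(0,k-1,n,L)\ge1-\alpha$. This agrees with ours for $L>0$, but it cannot hold
for $L\le0$, and so would forbid stopping at any estimate below the absolute
margin. We adopt the form that Chen uses in his proof of Theorem~5.

\begin{theorem}
Let $0<\eps_a,\eps_r<1$,
$\nu=\frac{\eps_r}{\eps_a[(1+\eps_r)\ln(1+\eps_r)-\eps_r]}$ and
$\tau=\bigl\lceil\frac{\ln\nu}{\ln(1+\rho)}\bigr\rceil$, and assume
$\zeta\le\frac1{2(\tau+1)}$. Let $n_1<\dots<n_s$ be the distinct values of
$\lceil\nu^{i/\tau}\ln\frac1{\zeta\delta}\rceil$, $i=0,1,\dots,\tau$. Stop at
the first stage that passes the $(\eps_a,\eps_r)$ test at level $\zeta\delta$.
Then sampling stops by stage $s$, and
$\Pr\{|\widehat\lambda-\lambda|<\max(\eps_a,\eps_r\lambda)\mid\lambda\}\ge1-\delta$
for every $\lambda>0$.
\end{theorem}

A single margin is handled by an open-ended scheme, with the growth condition
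corrected as in Theorem~3.

\begin{theorem}
For $\eps>0$ and every $\lambda>0$, the open-ended $(\eps,0)$ scheme stops
almost surely, and $\Pr\{|\widehat\lambda-\lambda|<\eps\mid\lambda\}\ge1-\delta$.
\end{theorem}

\begin{theorem}
For $0<\eps<1$ and every $\lambda>0$, the open-ended $(0,\eps)$ scheme stops
almost surely, and
$\Pr\{|\widehat\lambda-\lambda|<\eps\lambda\mid\lambda\}\ge1-\delta$.
\end{theorem}

\section{Conclusion}

A tail probability falls as the parameter moves away from the observed mean.
Chen's schemes have the prescribed confidence because it falls, and they
terminate because it falls quickly. Both facts can be read from the logarithmic
derivative of a single term of the tail.

\appendix

\section{Proof of Theorem 1}

For $0\le k\le n$ write $z=k/n$ and $F_k(t)=\SB(k,n,n,t)$. On $(0,z)$ the $j$th
term of $F_k$ has logarithmic derivative $\frac{j-nt}{t(1-t)}\ge4n(z-t)$, because
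$j\ge nz$ and $t(1-t)\le\frac14$. Hence $F_k(t)e^{2n(z-t)^2}$ increases on
$(0,z)$, term by term. Its limit as $t\uparrow z$ is at most $1$, since
$F_k\le1$. Therefore
\begin{equation}\label{both}
F_k\text{ is increasing on }(0,z),\quad\text{and}\quad
F_k(t)\le e^{-2n(z-t)^2}\text{ there}.
\end{equation}

Put $\alpha=\zeta\delta$. Since $\ln\frac1{1-\eps}>\eps>2\eps^2$, we have
$\tau\ge1$. There are $s\le\tau+1$ stages, and the index $i=\tau$ shows that
$e^{-2n_s\eps^2}\le\alpha$. For a stage of size $n$ with count $k$, the first
condition in \eqref{rule} reads $F_k(k/n-\eps)\le\alpha$.

\emph{Termination.} When $n=n_s$, every count $k$ satisfies this condition. This
follows from \eqref{both} if $k/n>\eps$, and otherwise the left side is $0$ by
definition.

\emph{Coverage.} Fix $p$ and a stage of size $n=n_\ell$. Call a count $k$ bad if
it satisfies the condition and $k/n\ge p+\eps$. If there are bad counts, let $k$
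be the least. By \eqref{both},
\[
\Pr\{K_\ell\text{ is bad}\mid p\}\le F_k(p)\le F_k(k/n-\eps)\le\alpha.
\]

Since $\SB(0,k,n,t)=\SB(n-k,n,n,1-t)$, exchanging successes and failures gives
the same two conclusions for the second condition in \eqref{rule} and the error
$k/n\le p-\eps$. So sampling stops by stage $s$, and summing over stages and the
two directions gives
\[
\Pr\{|\widehat p-p|\ge\eps\mid p\}\le2s\alpha\le2(\tau+1)\zeta\delta\le\delta.
\tag*{$\square$}
\]

\section{Proof of Theorem 2}

We begin with three lemmas that serve for all the remaining theorems. Let
$\Theta=(0,1)$ and $V(t)=t(1-t)$ in the Bernoulli case, and $\Theta=(0,\infty)$
and $V(t)=t$ in the Poisson case. Given a sample size $n$ and a count $k$, put
$z=k/n$. For $t\in\Theta\setminus\{z\}$ and $h=z-t$, define
\[
T(t)=\begin{cases}\Pr\{Y_n\ge k\mid t\}&\text{if }t<z,\\
\Pr\{Y_n\le k\mid t\}&\text{if }t>z,\end{cases}
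\]
\begin{equation}\label{D}
D(z,t)=\int_t^z\frac{z-x}{V(x)}\,dx=\int_0^1\frac{(1-u)h^2}{V(t+uh)}\,du.
\end{equation}
The integrands are bounded even if $z$ is an endpoint of $\Theta$.

Apart from the excluded case $a=k=0$, we have $L(z)<z<U(z)$. Call those of
$L(z)$ and $U(z)$ that lie in $\Theta$ the \emph{test points}. A stage passes at
level $\alpha$ exactly when $T(t)\le\alpha$ at each test point $t$. By the
definitions of $L$ and $U$, every test point satisfies $|z-t|=\max(a,rt)$.
Likewise, $|z-\theta|\ge\max(a,r\theta)$ holds exactly when $\theta\le L(z)$ or
$\theta\ge U(z)$.

\begin{lemma}\label{tail}
$T(t)$ is nondecreasing as $t$ moves toward $z$ from either side, and
$T(t)\le e^{-nD(z,t)}$.
\end{lemma}

\begin{proof}
The logarithmic derivatives in $t$ of $\Pr\{Y_n=j\mid t\}$ and of
$\Pr\{Y_n=j\mid t\}e^{nD(z,t)}$ are $(j-nt)/V(t)$ and $(j-k)/V(t)$. For the
indices $j$ occurring in $T(t)$, both are nonnegative if $t<z$ and nonpositive
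if $t>z$. So $T$ and $Te^{nD}$ are nondecreasing as $t$ moves toward $z$. The
bound follows because $T\le1$ and $D(z,t)\to0$ as $t\to z$.
\end{proof}

\begin{lemma}\label{cover}
Let $\theta\in\Theta$ be the true parameter, and let $Z$ be the estimate at a
stage of fixed size or at a stage of Theorem~2. The probability that the stage
passes the $(a,r)$ test at level $\alpha$ while $|Z-\theta|\ge\max(a,r\theta)$
is at most $2\alpha$.
\end{lemma}

\begin{proof}
Each possible value $z$ of $Z$ determines the pair $(k,n)$, and
\[
\{Z\ge z\}\subseteq\{Y_n\ge k\},\qquad\{Z\le z\}\subseteq\{Y_n\le k\}.
\]
For fixed size these are equalities. For inverse sampling, the events on the
left say that the $k$th success comes no later, respectively no earlier, than
trial $n$.

The possible values have no positive accumulation point. So if some passing
value satisfies $\theta\le L(z)$, there is a least one. For this $z$ we have
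$\theta\le L(z)<z$, and by Lemma~\ref{tail} all such values together have
probability at most $T(\theta)\le T(L(z))\le\alpha$. In the other direction, the
greatest passing value with $U(z)\le\theta$ gives the bound
$T(\theta)\le T(U(z))\le\alpha$.
\end{proof}

For $r>0$ put
\[
\varphi(r)=(1+r)\ln(1+r)-r=r^2\int_0^1\frac{1-u}{1+ru}\,du,
\qquad\text{so that }0<\varphi(r)<r^2.
\]

\begin{lemma}\label{rel}
If $r>0$ and $|z-t|\ge rt$, then $D(z,t)\ge|z-t|\,\varphi(r)/r$.
\end{lemma}

\begin{proof}
Insert $V(t+uh)\le t+u|h|\le|h|(1+ru)/r$ in \eqref{D}.
\end{proof}

In Theorem~2, each $n_\ell$ is finite almost surely. Also
$\nu=\eps/\varphi(\eps)>0$, so $\tau\ge1$, and the index $i=\tau$ gives
$\gamma_s\ge\frac{1+\eps}{\varphi(\eps)}\ln\frac1{\zeta\delta}$. At stage $s$ we
have $n_sz=\gamma_s$, and every test point satisfies
$|z-t|=\eps t\ge\eps z/(1+\eps)$. By Lemma~\ref{rel},
\[
n_sD(z,t)\ge\frac{\gamma_s\varphi(\eps)}{1+\eps}\ge\ln\frac1{\zeta\delta}.
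\]
Thus stage $s$ passes by Lemma~\ref{tail}. By Lemma~\ref{cover}, the error
probability is at most $2(\tau+1)\zeta\delta\le\delta$. \qed

\section{Proof of Theorem 4}

Write $a=\eps_a$, $r=\eps_r$, $c=a/r$ and $b=\frac{24}{35}$. The hypotheses give
$2c+ba<1$ and $a<c<\frac12$. Let $\psi(x)=x-\ln(1+x)$, which increases as $x$
moves away from $0$ in either direction. The value of $b$ matters only in the
next lemma.

\begin{lemma}\label{num}
$H(x)=\psi(x)-\psi\bigl(-\frac{x}{1+bx}\bigr)$ is nonnegative on $[0,1]$.
\end{lemma}

\begin{proof}
For $0<x\le1$, the derivative
\[
H'(x)=\frac x{1+x}-\frac x{(1+bx)^2(1-(1-b)x)}
\]
has the sign of $(3b-2)(1+bx)-b^2(1-b)x^2$. This concave quadratic is positive
at $0$, so its sign can only change from positive to negative. The minimum of
$H$ is therefore at an endpoint. Now $H(0)=0$ and
$H(1)=\frac{94}{59}-\ln\frac{59}{12}>0$, since
$\ln\frac{59}{12}\le\ln5-\frac1{60}<1.593<\frac{94}{59}$.
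\end{proof}

We claim that $D(z,t)\ge D(c+a,c)$ at every test point $t$. If $t\ge c$, then
$h=\pm rt$ and the last integrand in \eqref{D} is
\[
\frac{(1-u)\,r^2\,t}{(1\pm ur)\bigl(1-t(1\pm ur)\bigr)},
\]
which can only decrease when $t$ is lowered to $c$. So we may assume $t\le c$
and $h=\pm a$. As $t<\frac12$, we have $V(t-ua)\le V(t+ua)$, so we may also
assume $h=a$. Finally, for $0<t\le c$ we have $\frac at\ge r$ and
$\frac a{1-t}\le\frac a{c+ba}=\frac r{1+br}$. Hence, by Lemma~\ref{num},
\[
\frac d{dt}D(t+a,t)=\int_t^{t+a}\frac{dx}{V(x)}-\frac a{V(t)}
=\psi\Bigl(-\frac a{1-t}\Bigr)-\psi\Bigl(\frac at\Bigr)\le-H(r)\le0,
\]
which proves the claim.

Put $w=1-c-a>0$, so that $(1+r)(1-c)=w+r$ and
$\nu\ln(1+r)=-w\ln(1+r/w)<0$. Evaluating \eqref{D} gives
\[
0<D(c+a,c)=(1-w)\ln(1+r)+w\ln\frac w{1-c}=(1+\nu)\ln(1+r).
\]
Thus $-1<\nu<0$ and $\tau\le-1$, and the index $i=\tau$ gives
$n_sD(c+a,c)\ge\ln\frac1{\zeta\delta}$. Stage $s$ passes by the claim and
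Lemma~\ref{tail}. There are at most $1-\tau$ stages, so Lemma~\ref{cover} bounds
the error probability by $2(1-\tau)\zeta\delta\le\delta$. \qed

\section{Proof of Theorem 5}

Here $\nu=\eps_r/(\eps_a\varphi(\eps_r))>1$, so $\tau\ge1$ and
$n_s\ge\nu\ln\frac1{\zeta\delta}$. Every test point satisfies both
$|z-t|\ge\eps_rt$ and $|z-t|\ge\eps_a$, so $D(z,t)\ge1/\nu$ by Lemma~\ref{rel}.
Stage $s$ passes by Lemma~\ref{tail}, and Lemma~\ref{cover} bounds the error
probability by $2(\tau+1)\zeta\delta\le\delta$. \qed

\section{Proof of Theorems 3, 6 and 7}

Let $\theta$ be the true parameter. By the strong law of large numbers,
$z=K_\ell/n_\ell\to\theta>0$ almost surely. Fix a sample sequence on which this
holds; in particular $K_\ell>0$ for large $\ell$. Since $V\le U(z)$ between $z$
and a test point $t$, formula \eqref{D} gives
\[
D(z,t)\ge\frac{(z-t)^2}{2U(z)}\ge\frac{\max\{a,\,rz/(1+r)\}^2}{2U(z)}.
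\]
The right side has a positive limit, so it eventually exceeds some $\eta>0$.
Because $n_\ell/\ell\to\infty$, we have
$e^{-\eta n_\ell}\le\zeta\delta2^{\tau-\ell}$ for large $\ell$. All sufficiently
late stages therefore pass, by Lemma~\ref{tail}. By Lemma~\ref{cover}, the error
probability is at most
\[
2\zeta\delta\sum_{\ell\ge1}\min\{1,2^{\tau-\ell}\}=2(\tau+1)\zeta\delta\le\delta.
\tag*{$\square$}
\]

\end{document}
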